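# Non binary LDPC codes over the binary erasure channel: the exact limit of edge labeling in large fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how far edge labels, chosen together with the binary image of the symbols, can improve iterative erasure decoding over large fields $\mathbb F_{2^p}$. First, we consider an arbitrary Tanner graph, which may be dense or have short cycles. We construct labels and a binary image for which the iterative decoder succeeds with high probability whenever the erasure probabilities satisfy Hall's matching condition with a fixed margin. Up to this margin, no labeling does better, even under maximum likelihood decoding. Next, for every irregular ensemble with bounded degrees at least 2, we prove that the best density evolution threshold tends, as $p\to\infty$, to the fractional matching threshold of the graph. Finally, we determine the symbol size that a regular ensemble of check degree $d_c$ needs in order to correct an erasure probability $\epsilon$ at a fixed distance below the Shannon limit. It is $(1-\epsilon)^{-d_c}$ bits, up to a factor polynomial in $d_c$.

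## I. Introduction

In content distribution and distributed storage, the Tanner graph of an erasure code says which data units are combined with each other, and the system may impose it. A non binary code still leaves the designer two choices: the edge labels, and the way a symbol is written as a string of bits.

Rathi and Urbanke [2] derived density evolution over the binary erasure channel (BEC) for uniform labels. They observed that enlarging the alphabet does not seem to bring the iterative threshold to the Shannon limit. Savin [1] extended the equations to arbitrary label distributions, and found numerically that non uniform ones can raise the threshold over $\mathbb F_4$ and $\mathbb F_8$. Cohen, Raviv and Cassuto [3] found optimal label distributions at particular points of a different, hierarchical, erasure channel.

The methods we know of for bringing iterative decoding up to maximum likelihood (ML) performance modify the graph. They either add redundant checks [4], or spatially couple many copies of the graph [5]. Coupling was applied to non binary codes in [6], [7], [8], and Walzer [9] used it to make peeling reach the orientability threshold of random hypergraphs.

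Here we leave the graph unchanged and find the exact limit as the field grows. The only obstruction is Hall's condition: no set of symbols may lose more bits than its neighboring checks have binary equations. The limit is attained with a bounded number of powers of one field element as labels, and with one binary image that serves all graphs of given maximum degrees. To our knowledge, this was not known either for individual graphs or for irregular ensembles. The fields are very large, and we prove that for regular ensembles their size must be doubly exponential in the check degree.

The construction draws on two known ideas. Labels act as shifts, as in zigzag decodable codes [10], [11], although our symbols are not lengthened. Decoding then proceeds from a known boundary, as in spatial coupling [5], but it does so inside the symbols.

Section II constructs the labels and the binary image, and Section III analyzes the decoder on a given graph. Section IV treats density evolution. Section V states the resulting optimal thresholds and gives examples.

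## II. Non binary LDPC codes

Let $q=2^p$. A *representation* is an $\mathbb F_2$-linear isomorphism $\phi:\mathbb F_q\to\mathbb F_2^p$. A *label* is an invertible $\mathbb F_2$-linear map of $\mathbb F_q$, for instance multiplication by an element of $\mathbb F_q^*$. Our converse bounds hold for all labels and representations. Our constructions use labels in $\mathbb F_q^*$ and a special representation. By conjugation, they also work with matrix labels in any prescribed representation.

A Tanner graph $\mathcal H$ has $N$ variable nodes of degree at most $d_v$ and $M$ check nodes of degree at most $d_c$, none of them isolated. We put $d=\max(d_v,d_c,2)$, and write $\mathcal H(S)$ for the set of neighbors of $S$. Check $m$ imposes the equation $\sum_{n\in\mathcal H(m)}h_{m,n}s_n=0$.

Each bit of $\phi(s_n)$ is erased independently with probability $\epsilon_n$, and we call $(\epsilon_n)$ the *profile*. By linearity we assume that the zero codeword is sent. The symbols that agree with the channel output at node $n$ then form an $\mathbb F_2$-subspace $\mathcal E_n$. The *Hall region* of the graph is
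$$\mathcal P(\mathcal H)=\Big\{x\in[0,1]^N:\ \sum_{n\in S}x_n\le|\mathcal H(S)|\text{ for every set }S\text{ of variable nodes}\Big\}.$$

The following converse is the classical counting bound on the rank of a sparse matrix (compare [12]).

**Proposition 1.** Let $\delta>0$, and suppose that $\sum_{n\in S}(\epsilon_n-\delta)\ge|\mathcal H(S)|$ for some nonempty $S$. For any labels and representation, with probability at least $1-e^{-2\delta^2p}$ more than one codeword agrees with the channel output.

*Proof.* By Hoeffding's inequality, with this probability more than $p|\mathcal H(S)|$ bits of $S$ are erased. They occur in at most $p|\mathcal H(S)|$ binary equations. ∎

From now on we fix a margin $0<\delta<1$ and set
$$D=\lceil 24/\delta\rceil,\qquad r=D\,d^{2D}.$$
The constants $C,C_1,C_2$ depend only on $\delta$. We let $\alpha$ be any element with $\mathbb F_q=\mathbb F_2(\alpha)$.

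### A. The edge labels

We use labels $h_{m,n}=\alpha^{c_{m,n}}$, with *exponents* $0\le c_{m,n}<K$. We need the following notions.

- A *link* is a check $m$ together with two distinct neighbors $n,n'$. Traversed from $n$ to $n'$, it has the integer *weight* $c_{m,n}-c_{m,n'}$.
- A *link graph* is a set of links whose checks are distinct, viewed as a multigraph on variable nodes. The weight of a path or cycle is the sum of the weights along it.
- The *cycle rank* of a link graph is the number of links, minus the number of vertices, plus the number of components.

A *defect* is a connected link graph with $j\ge1$ links which is either

1. a path of weight zero, with $j\le D$; or
2. a graph of cycle rank at least $j/D$, all of whose cycles have weight zero.

Excluding the second kind is a relaxed form of the full rank condition on cycles in [13].

**Lemma 2.** Let $K\ge(48d^2)^D$. If the exponents are independent and uniform, a given check belongs to a defect with probability at most $12d^2K^{-1/D}$. Moreover, some choice of exponents has no defect.

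*Proof.* In a graph of maximum degree $g$, at most $(eg)^{j-1}$ connected sets of $j$ vertices contain a given vertex [14]. A check carries at most $d^2/2$ links, and a link shares a variable node with at most $2d^2$ others. Hence at most $(6d^2)^j$ connected link graphs with $j$ links use a given check.

The weights in a link graph are independent, and each takes any given value with probability at most $1/K$. So a path has weight zero with probability at most $1/K$. In a defect of the second kind, the weights on a spanning tree force all the other weights. In both cases, a given graph with $j$ links is a defect with probability at most $K^{-j/D}$. Put $z=6d^2K^{-1/D}\le1/8$. The first claim follows from $\sum_{j\ge1}z^j\le2z$.

For the second claim we use the Lovász local lemma [15]. It says that finitely many events $F$ can all be avoided if there are numbers $x_F\in[0,1)$ with $\Pr(F)\le x_F\prod(1-x_{F'})$, the product running over the neighbors $F'$ of $F$ in a dependency graph. Our events say that a given connected link graph is a defect, and two of them are neighbors when they share a check.

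Take $x_F=2^jK^{-j/D}$. The sum of $x_{F'}$ over the graphs using a given check is at most $\sum_{j\ge1}(2z)^j<1/2$. Since $F$ uses $j$ checks, the product is at least $2^{-j}$, as required. ∎

### B. The binary image

Let $B,L$ be positive integers, put $k=rB$ and $w=(K-1)r$, and assume that $k(L+w)\le p<k(L+w+1)$. Consider the cells
$$(i,\nu,t),\qquad 1\le i\le r,\quad 1\le\nu\le B,\quad 0\le t<L+w.$$
We call $i$ the *class* and $t$ the *column*. Split the cells into maximal chains of the form $(i,\nu,t),(i,\nu,t+i),(i,\nu,t+2i),\dots$, and number them $0,1,2,\dots$, one chain after another.

Expand a symbol $s$ in the basis $1,\alpha,\dots,\alpha^{p-1}$, and place the coefficient of $\alpha^x$ in cell number $x$. We write $s(i,t)\in\mathbb F_2^B$ for the content of class $i$ in column $t$, and $s(\cdot,t)\in\mathbb F_2^k$ for the whole column.

The *seed* $\sigma(s)$ consists of all the coefficients outside the columns $0,\dots,L-1$. It has fewer than $k(w+1)\le Kr^2B$ bits. When the seed is zero, multiplication by $\alpha^c$ with $c<K$ pushes no nonzero coefficient out of its chain. Therefore
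$$\sigma(s)=0\quad\Longrightarrow\quad(\alpha^cs)(i,t)=s(i,t-ic)\qquad(0\le t<L+w),\tag{1}$$
where columns of negative index are zero. Thus a label shifts each class at its own speed.

The representation is
$$\phi(s)=(\sigma(s),y_0,\dots,y_{L-1}),\qquad y_t=G\,s(\cdot,t)+Z_t\,\sigma(s).\tag{2}$$
Here the $Z_t$ are binary matrices, and $G$ is an invertible $k\times k$ binary matrix whose first $B$ rows copy $s(1,t)$. The matrices $Z_t$ will let a single check recover the seeds of its neighbors. The matrix $G$ will let a variable node complete a partly known column. Accordingly, given the channel output, we say that:

- a check $m$ is *sound* if every solution of its equation with $s_n\in\mathcal E_n$ has all its seeds equal to zero;
- a variable node $n$ is *sound* if, for every $s\in\mathcal E_n$ with zero seed, each nonzero column of $s$ is nonzero in more than $(1-\epsilon_n-\delta/2)r$ classes.

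**Lemma 3.** Let $\delta\le\theta\le1$, $0<\eta\le1/2$ and $p\ge(dK)^{C_1}\theta^{-d_c}\ln(1/\eta)$. There is a representation (2), independent of the graph, the exponents and the profile, with the following property. If all $\epsilon_n\le1-\theta$, then each variable node, and each check whose exponents are distinct, is sound with probability at least $1-\eta$.

*Proof.* Set
$$L_0=K\lceil4dKr^2\theta^{-d_c}\rceil,\qquad B=\Big\lfloor\frac{p}{r(L_0+w)}\Big\rfloor,\qquad L=\lfloor p/k\rfloor-w.$$
We have $r\le d^{3D}$ and $\ln(\theta^{-d_c})\le d\ln(1/\delta)$. So for $C_1$ large enough, the hypothesis on $p$ gives
$$B\ge r+\ln(3L_0/\eta).\tag{3}$$
Since $w\le L_0$, we also have $L_0\le L\le3L_0$.

Choose the $Z_t$ independently and uniformly. Choose the last $k-B$ rows of $G$ uniformly, conditioned on $G$ being invertible. The conditioning event has probability greater than $1/4$.

*Variable nodes.* Let $I$ be a nonempty set of classes with $\theta_I=|I|/r+\delta/2\le1$. Retain each row of $G$ independently with probability $\theta_I$. Let $a_I$ be the probability, given $G$, that the retained rows annihilate some nonzero vector supported on $I$.

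The mean number of rows retained among the last $k-B$ is at least $|I|B+3\delta k/8$, because $r\ge8/\delta$. By Hoeffding's inequality, fewer than $|I|B+\delta k/8$ are retained with probability at most $e^{-\delta^2k/8}$. A union bound over the $2^{|I|B}$ vectors gives
$$\mathbb E\,a_I\le e^{-\delta^2k/8}+4\cdot2^{-\delta k/8}\le e^{-B},$$
where we used $\delta^2r\ge576$.

*Check nodes.* Let $\Gamma$ be a nonempty set of at most $d_c$ exponents. Let $a'_\Gamma$ be the probability, given $G$ and the $Z_t$, that the check $\sum_{c\in\Gamma}\alpha^cs_c=0$ is unsound when each bit is received with probability $\theta$.

Write $u=(u_c)$ for the seeds of a solution. For $t=K-1,2K-1,\dots,L_0-1$, linearity and (1) give
$$\sum_{c\in\Gamma}s_c(1,t-c)=\Lambda_t(u),$$
where the linear map $\Lambda_t$ depends neither on $G$ nor on the matrices $Z$.

Call the pair $(\nu,t)$ *clear* if, for every $c\in\Gamma$, bit $\nu$ of the block $y_{t-c}$ of $\phi(s_c)$ is received. These $BL_0/K$ pairs are clear independently, each with probability at least $\theta^{d_c}$. Received bits are zero, so by (2) a clear pair forces
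$$\sum_{c\in\Gamma}(Z_{t-c}\,u_c)_\nu=\Lambda_t(u)_\nu .$$
No row of any matrix $Z$ occurs twice in these equations. For a fixed $u\ne0$, their left sides are therefore independent uniform bits. A union bound over $u$ yields
$$\mathbb E\,a'_\Gamma\le2^{dKr^2B}\,(1-\theta^{d_c}/2)^{BL_0/K}\le e^{-dKr^2B}\le K^{-d}e^{-B}.$$

There are fewer than $2^r$ sets $I$ and at most $K^d$ sets $\Gamma$. We can thus fix the matrices so that $\sum a_I+\sum a'_\Gamma\le2^re^{-B}$. Receiving more bits only makes these failures less likely. After a union bound over the $L$ columns, each node in the statement is unsound with probability at most $3L_02^re^{-B}$. This is at most $\eta$ by (3). ∎

## III. Decoding non binary LDPC codes

### A. Iterative decoding on a given graph

We use the decoder of [1] without modification. It starts from $\mathcal A^{(0)}_{m,n}=\mathcal E_n$ and computes
$$\mathcal B^{(\ell)}_{m,n}=\sum_{n'\in\mathcal H(m)\setminus\{n\}}h_{m,n'}\mathcal A^{(\ell-1)}_{m,n'},\qquad
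\mathcal A^{(\ell)}_{m,n}=\mathcal E_n\cap\bigcap_{m'\in\mathcal H(n)\setminus\{m\}}h_{m',n}^{-1}\mathcal B^{(\ell)}_{m',n}.$$
The a posteriori set is $V_n^{(\ell)}=\mathcal A^{(\ell)}_{m,n}\cap h_{m,n}^{-1}\mathcal B^{(\ell)}_{m,n}$, for any $m\in\mathcal H(n)$. Node $n$ is *decoded* when this set is $\{0\}$. All these subspaces decrease with $\ell$.

A family of subspaces $V_n\subseteq\mathcal E_n$ is *consistent* at a check $m$ if, for each $n\in\mathcal H(m)$, every element of $V_n$ extends to a solution of $m$ in $\prod_{n'\in\mathcal H(m)}V_{n'}$.

We say that $m$ is *settled* at iteration $\ell$ if $\mathcal A^{(\ell)}_{m,n}=\mathcal A^{(\ell-1)}_{m,n}$ for all its neighbors $n$. In that case the $V_n^{(\ell)}$ are the projections of the set of solutions of $m$ in $\prod_n\mathcal A^{(\ell)}_{m,n}$. Hence they are consistent at $m$.

The next lemma is the main step. It shows that the decoder can get stuck only through a violation of Hall's condition or through a bad node.

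**Lemma 4.** Assume that $\epsilon_n+\delta\le1$ for all $n$, and put
$$\Delta=\max_S\Big(\sum_{n\in S}(\epsilon_n+\delta)-|\mathcal H(S)|\Big)\ge0 .$$
Let $V_n\subseteq\mathcal E_n$ be subspaces. Call a variable node *bad* if it is unsound. Call a check *bad* if it is unsound, belongs to a defect, or the family is not consistent at it. If there are $b$ bad nodes, then
$$|\{n:V_n\ne\{0\}\}|\le\frac{3d}{\delta}(\Delta+b).$$

*Proof.* Let $b_v$ and $b_c$ be the numbers of bad variable and check nodes, and call the other nodes good. Let $S$ be the set of nodes $n$ that have $V_n\neq\{0\}$ and are adjacent to a good check. By consistency and soundness of that check, every element of $V_n$ has zero seed.

For $n\in S$, let $v_i(n)$ be the least $t$ such that $s(i,t)\ne0$ for some $s\in V_n$, or $\infty$ if there is none. Put
$$t_n=\min_iv_i(n)<L,\qquad S_i=\{n\in S:v_i(n)<\infty\},\qquad W_i=\{n\in S:v_i(n)=t_n\}.$$
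We bound $\sum_i|W_i|$ from both sides.

*Lower bound.* Some $s\in V_n$ has a nonzero column $t_n$. If $n$ is sound, it therefore lies in more than $(1-\epsilon_n-\delta/2)r$ of the sets $W_i$. Thus
$$\frac1r\sum_i|W_i|\ge\sum_{n\in S}(1-\epsilon_n-\delta/2)-b_v.\tag{4}$$

*One link per check.* Fix a class $i$ and a good check $m\in\mathcal H(S_i)$. Each neighbor $n$ of $m$ either lies in $S$ or has $V_n=\{0\}$. We claim that the minimum of $v_i(n)+ic_{m,n}$ over $n\in\mathcal H(m)\cap S_i$ is attained at least twice. This is the usual argument on the lowest terms of a vanishing sum.

Suppose that only $n$ attains the minimum. Take $s\in V_n$ with $s(i,v_i(n))\ne0$, and extend it by consistency to a solution of $m$. By (1), exactly one term of the check equation is nonzero in class $i$ and column $v_i(n)+ic_{m,n}$. This is a contradiction.

Choose two minimizers at each such check. We obtain a link graph $F_i$ on the vertex set $S_i$, with $|F_i|\ge|\mathcal H(S_i)|-b_c$ links. A walk of weight $\omega$ from $n$ to $n'$ in $F_i$ satisfies
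$$v_i(n')-v_i(n)=i\,\omega.\tag{5}$$

*Number of components.* By (5), every cycle of $F_i$ has weight zero. No component is a defect, since its checks are good. So the cycle rank $\beta_i$ of $F_i$ is at most $|F_i|/D$. Together with $|F_i|\le|S|+\beta_i$, this gives $\beta_i\le2|S|/D$.

The number of components is $\kappa_i=|S_i|-|F_i|+\beta_i$. Apply the definition of $\Delta$ to $S_i$, and then use $1-\epsilon_n-\delta\ge0$ to extend the sum from $S_i$ to $S$. We get
$$\kappa_i\le\sum_{n\in S}(1-\epsilon_n-\delta)+\Delta+b_c+\frac{2|S|}{D}.\tag{6}$$

*Several nodes of $W_i$ in one component.* Any even set of vertices of a tree can be paired by edge-disjoint paths: take a pairing of least total length. Hence a spanning forest of $F_i$ contains $\pi_i\ge(|W_i|-\kappa_i)/2$ edge-disjoint paths, each joining two distinct nodes of $W_i$.

At most $|S|/D$ of these paths have more than $D$ links. Any other one has weight $\omega\ne0$, because it is not a defect. By (5), its ends satisfy $t_{n'}-t_n=i\omega$. The left side does not depend on $i$, so a given path of at most $D$ links is used for at most one class. There are at most $d^{2D}|S|=r|S|/D$ such paths starting in $S$. It follows that $\frac1r\sum_i\pi_i\le2|S|/D$.

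Averaging $|W_i|\le\kappa_i+2\pi_i$ over $i$ and using (6), we find
$$\frac1r\sum_i|W_i|\le\sum_{n\in S}(1-\epsilon_n-\delta)+\Delta+b_c+\frac{6|S|}{D}.$$
Since $6/D\le\delta/4$, comparison with (4) gives $|S|\le4(\Delta+b)/\delta$. Every other node with $V_n\ne\{0\}$ is adjacent to a bad check, so there are at most $db$ of them. Finally, $4/\delta+d\le3d/\delta$. ∎

**Theorem 5.** Let $\delta\le\theta\le1$, $0<\eta\le1/2$ and
$$p\ge d^{C}\,\theta^{-d_c}\ln(1/\eta).$$
There is a representation of $\mathbb F_q$ with the following property. Every Tanner graph with degrees at most $d_v,d_c$ has a labeling by powers $\alpha^c$, $0\le c<d^C$, for which iterative decoding fails with probability at most $(N+M)\eta$ on each profile such that
$$(\epsilon_n+\delta)_n\in\mathcal P(\mathcal H)\qquad\text{and}\qquad\max_n\epsilon_n\le1-\theta .$$
For $\theta=\delta$, the second condition follows from the first.

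*Proof.* Take $K=(48d^2)^D\le d^{8D}$, exponents without defect from Lemma 2, and the representation of Lemma 3. The exponents at each check are distinct, since a single link of weight zero is a defect. So all nodes are sound with probability at least $1-(N+M)\eta$. After finitely many iterations all checks are settled, and Lemma 4 applies with $\Delta=b=0$. ∎

By Proposition 1, this single code under iterative decoding corrects, up to the margin, every profile that any code on the same graph corrects under ML decoding. For fixed degrees and margin, $O(\log N)$ bits per symbol suffice. The graph need not be sparse, as the next example shows.

**Corollary 6.** Fix $M<N$ and $\epsilon<M/N$. Consider the generalized Reed–Solomon code with parity check matrix
$$h_{m,n}=a_n^m,\qquad a_n=\alpha^{(M+1)^n},\qquad 1\le m\le M,\quad1\le n\le N.$$
For a suitable representation, iterative decoding on this matrix fails over BEC($\epsilon$) with probability tending to zero as $p\to\infty$.

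*Proof.* The weight of a path or cycle is a sum $\sum g_n(M+1)^n$ over its vertices, with $0<|g_n|\le M$. The coefficient of the lowest power is not divisible by $M+1$, so the weight is nonzero and there is no defect. Apply Lemmas 3 and 4 with $\delta=\theta=M/N-\epsilon$ and $K=M(M+1)^N+1$. ∎

Ye and Barg [16] used evaluation points of this form for a different purpose, the repair of a single symbol.

### B. Minimum-delay decoding

The minimum-delay decoder of [1] stops as soon as iterative decoding succeeds on the bits received so far. Its inefficiency is the number of these bits divided by the binary dimension of the code. Put
$$\tau(\mathcal H)=\min_{S\ne\emptyset}\frac{|\mathcal H(S)|}{|S|}.$$

**Corollary 7.** Fix a graph with $M<N$, and let the $Np$ bits arrive in uniformly random order. The expected fraction of bits that the decoder needs, minimized over labels and representations, tends to $1-\tau(\mathcal H)$ as $p\to\infty$. If $\tau(\mathcal H)=M/N$, the best average inefficiency tends to $1$.

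*Proof.* Give the bits independent uniform arrival times in $[0,1]$. At time $1-\epsilon$ the receiver sees the output of BEC($\epsilon$), and the received fraction tends to $1-\epsilon$ in probability. Apply Theorem 5 for $\epsilon<\tau(\mathcal H)$ and Proposition 1 for $\epsilon>\tau(\mathcal H)$. For the last claim, the binary dimension is at least $p(N-M)$, and the inefficiency is never below $1$. ∎

The equality $\tau(\mathcal H)=M/N$ holds whenever $\sum_{n\in\mathcal H(m)}1/\deg(n)$ is the same for all checks, and in particular for regular graphs. Indeed, the common value is then $N/M$, and summing it over $\mathcal H(S)$ gives at least $|S|$.

## IV. Density evolution

We now consider the standard ensemble with edge degree polynomials $\lambda,\rho$, all degrees being at least $2$. The labels are independent with distribution $f$. As in [1], $P_\ell$ is the law of $\mathcal A^{(\ell)}$ on the computation tree. We say that density evolution *succeeds* on BEC($\epsilon$) if $P_\ell(\{0\})\to1$. The threshold $p_{\rm th}(\lambda,\rho,f)$ is the supremum of such $\epsilon$.

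We use the standard fact that the neighborhood of fixed depth of a random edge converges in law to the corresponding random tree as $N\to\infty$ [17]. In particular, the expected number of checks with a repeated edge is $o(N)$. We give these checks no links, and count them as bad in Lemma 4.

For a random graph of length $N$, put $\Delta_N(x)=\max_S\,(x|S|-|\mathcal H(S)|)$, and define the *fractional matching threshold*
$$\tau(\lambda,\rho)=\sup\{x\in[0,1]:\ \mathbb E\,\Delta_N(x)=o(N)\}.$$
By the max-flow min-cut theorem, $\Delta_N(x)$ is the load left unassigned when each variable node tries to spread a load $x$ over adjacent checks of capacity $1$. Such allocation problems on random graphs are analyzed in [18]. For regular ensembles with $d_v<d_c$, Section III-B gives $\tau=d_v/d_c$.

**Proposition 8.** For every field, representation and label distribution, $p_{\rm th}(\lambda,\rho,f)\le\tau(\lambda,\rho)$.

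*Proof.* Given the graph, let $S$ attain $\Delta_N(\epsilon)$. The codewords supported on the erased bits of $S$ form a space of expected dimension at least $p\Delta_N(\epsilon)$. They all vanish at decoded nodes, so this dimension is at most $p$ times the number of undecoded nodes. Hence, for each $\ell$,
$$\mathbb E\,\Delta_N(\epsilon)\le dN\big(1-P_\ell(\{0\})\big)+o(N).$$
If density evolution succeeds, then $\mathbb E\,\Delta_N(\epsilon)=o(N)$. ∎

In the other direction, $p$ is now fixed while $N\to\infty$, so a small positive fraction of the nodes may be bad. We must show that the residual erasure probability is nevertheless exactly zero.

**Proposition 9.** Let $\epsilon+2\delta<\tau(\lambda,\rho)$. There is an integer $K$, depending only on $d$ and $\delta$, with the following property. For every $p\ge(dK)^{C_2}(1-\epsilon)^{-d_c}$, some representation makes density evolution succeed on BEC($\epsilon$) with $f$ uniform on $\{1,\alpha,\dots,\alpha^{K-1}\}$. For regular ensembles with $d_v<d_c$, one can take $K\le d^{C_2}$.

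*Proof.* The integer $J\ge1$ and the number $\eta$ will be chosen below, with $0<\eta\le\gamma=d^{-2J}$. Put $K=\lceil12d^2/\eta\rceil^D$, and take the representation of Lemma 3 with $\theta=1-\epsilon$. It is available when $C_2\ge C_1+1$, because $\ln(1/\eta)\le K$.

By Lemmas 2 and 3, a variable node is unsound with probability at most $\eta$. A check is unsound or in a defect with probability at most $2\eta$. Let $x=1-\lim_\ell P_\ell(\{0\})$. We must prove that $x=0$.

*Step 1: $x$ is small.* Switch off each check independently with probability $\gamma$; a check that is off always sends $\mathbb F_q$. Let $u_N(\ell)$ be the expected fraction of undecoded nodes after $\ell$ iterations. We bound it from above and from below.

Each message changes at most $p$ times. So at one of the first $\ell$ iterations, the expected number of unsettled checks is at most $pdN/\ell$. Since $M\le dN/2$, the expected number of other bad nodes at that iteration is at most
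$$N\eta+M(2\eta+\gamma)+o(N)\le2d\gamma N+o(N).$$
Moreover, $\mathbb E\,\Delta_N(\epsilon+\delta)=o(N)$. Lemma 4 and monotonicity in $\ell$ give
$$\limsup_N u_N(\ell)\le\frac{3d}{\delta}\Big(2d\gamma+\frac{pd}{\ell}\Big).\tag{7}$$

Say that a check $m$ *covers* a variable node $n'$ if their distance is less than $2J$, and $n'$ is undecoded after $\ell$ iterations when $m$ alone is off. The number $Y$ of checks covering $n'$ is at most $d^{2J}=1/\gamma$. Switching off further checks only enlarges the messages. So, given the graph, labels and erasures, $n'$ is undecoded with probability at least $1-(1-\gamma)^Y\ge\gamma Y/2$.

Now take an edge $(m,n)$ whose neighborhood of depth $2(\ell+J)+2$ is a tree, and for which $\mathcal A^{(\ell+J)}_{m,n}\ne\{0\}$ when all checks are on. The expected fraction of such edges is at least $x-o(1)$. Regard $n$ as generation $0$ of the variable nodes on its side of the edge.

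A nonzero element of the message extends to an assignment on generations $0,\dots,\ell+J$ that agrees with the channel and satisfies the checks between them. Extend it by zero elsewhere. It then satisfies every check except $m$ and possibly those below the last generation. Therefore $m$ covers each node of generations $0,\dots,J-1$ at which the assignment is nonzero.

Each child check of such a node has a child with a nonzero value. If $a+1$ is the minimum variable degree, the edge thus yields at least
$$J'=1+a+\dots+a^{J-1}\ge J$$
covered nodes. There are at least $2N$ edges, and distinct edges yield distinct covering pairs. Hence $\liminf_Nu_N(\ell)\ge\gamma J'x$. Comparing with (7) and letting $\ell\to\infty$, we obtain
$$x\le\frac{6d^2}{\delta J'}.\tag{8}$$

*Step 2: $x$ is zero.* Consider the limiting upward messages on the infinite computation tree, and put $j=\lceil1/\delta\rceil\ge2$. Call a variable node of generation $j$ *active* if all variable nodes on the path from the root to it, ends included, send nonzero messages.

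If a variable node sends a nonzero message, each of its child checks has a child that does too. So a nonzero message at the root requires an active node. Generation $j$ has at most $d^{2j}$ nodes, and their messages are independent of each other and of everything above them. Two or more are therefore active with probability at most $d^{4j}x^2$.

Suppose that exactly one is active, at the end of the path $n_0,m_1,n_1,\dots,m_j,n_j$. Then all other children of $m_1,\dots,m_j$ send $\{0\}$. Consequently, the code defined by the path $n_0,m_1,\dots,n_{j-1}$ alone has a nonzero codeword $(s_n)$ that agrees with the channel.

In this path, $|\mathcal H(S)|\ge(1-1/j)|S|\ge(\epsilon+\delta)|S|$ for all $S$, so $\Delta=0$. Lemma 4, applied to the consistent family $V_n=\{0,s_n\}$, shows that the path code has an unsound node or a defect. For a given path this has probability at most $3j\eta$, independently of the message sent by $n_j$. Altogether,
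$$x\le\big(d^{4j}x+3j\,d^{2j}\eta\big)\,x.$$
Take $J=\lceil18d^{4j+2}/\delta\rceil$ and $\eta=\min\{d^{-2J},\,d^{-2j}/(9j)\}$. By (8), the bracket is at most $2/3$. Hence $x=0$.

*Step 3: regular ensembles.* Here $d=d_c$ and $d_v>2\delta d$. When $d$ exceeds a bound depending only on $\delta$, we have $d_v-1\ge\sqrt d\ge2$ and $d>6/\delta$. In this case we replace Step 2 by the choice $J=11$, $\eta=d^{-22}$, so that $K=(12d^{24})^D$.

Then $J'\ge d^5$, and (8) gives $x<d^{-2}$. A nonzero outgoing message requires at least two nonzero incoming check messages, so $x\le(dx)^2$. Hence $x=0$.

For the finitely many smaller values of $d$, the integer $K$ of Step 2 is bounded in terms of $\delta$. So $K\le d^{C_2}$ in all cases. ∎

The next result limits what labels can do over a given field: they achieve at most what a binary code achieves with about $p$ times as many edges at each variable node.

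**Proposition 10.** For every representation and label distribution over $\mathbb F_{2^p}$, the threshold $p_{\rm th}(\lambda,\rho,f)$ is at most the threshold of the binary ensemble $(\lambda(X^p),\rho(X))$. Moreover, success on BEC($\epsilon$), with $0<\epsilon<1$, requires
$$p>\frac{1-\epsilon}{e\,d_vd_c\,\rho(1-\epsilon)}.\tag{9}$$

*Proof.* Let $y_\ell=\Pr(\mathcal B^{(\ell)}=\mathbb F_q)$, with $y_0=1$, and put $x_\ell=\epsilon\lambda(y_\ell)$. Call a message $\mathcal A^{(\ell)}_{m,n}$ *blank* if all the check messages from which it is computed equal $\mathbb F_q$. This event has probability $\lambda(y_\ell)$ and is independent of $\mathcal E_n$ and $h_{m,n}$. A blank message equals $\mathcal E_n$, so $1-P_\ell(\{0\})\ge x_\ell$.

Let $U$ be a subspace of codimension $c$, and let $h$ be a label. The images under $h\phi^{-1}$ of some $c$ unit vectors form a basis of $\mathbb F_q/U$. Each lies in $h\mathcal E_n$ if the corresponding bit is erased. So the codimension of $U+h\mathcal E_n$ is stochastically at most $\mathrm{Bin}(c,1-\epsilon)$.

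By induction, the output of a check with $j$ blank inputs has codimension stochastically at most $\mathrm{Bin}(p,(1-\epsilon)^j)$. Averaging over $j$, we have $\mathbb E(1-\epsilon)^j=\rho(1-x_\ell)$. Jensen's inequality gives
$$y_{\ell+1}\ge\mathbb E\Big[\big(1-(1-\epsilon)^j\big)^p\Big]\ge\big(1-\rho(1-x_\ell)\big)^p .$$
Thus $x_0=\epsilon$ and $x_{\ell+1}\ge\epsilon\lambda\big((1-\rho(1-x_\ell))^p\big)$. The right side is the increasing map that defines binary density evolution for $(\lambda(X^p),\rho)$. This proves the first claim.

Suppose that (9) fails, and put $\theta=1-\epsilon$. If $x_\ell\ge\epsilon(1-\theta/d_c)$, then $1-x_\ell\le\theta(1+1/d_c)$, so $\rho(1-x_\ell)\le e\rho(\theta)$. It follows that
$$x_{\ell+1}\ge\epsilon\big(1-e\,d_v\,p\,\rho(\theta)\big)\ge\epsilon(1-\theta/d_c).$$
By induction, $x_\ell$ stays bounded away from zero. ∎

## V. Thresholds

Let $p^*_{\rm th}(\lambda,\rho;p)$ be the supremum of the threshold over all representations of $\mathbb F_{2^p}$ and all label distributions. Propositions 8 and 9 determine its limit.

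**Theorem 11.** For all degree polynomials $\lambda,\rho$ with node degrees at least $2$,
$$\lim_{p\to\infty}p^*_{\rm th}(\lambda,\rho;p)=\sup_p\,p^*_{\rm th}(\lambda,\rho;p)=\tau(\lambda,\rho).$$
This remains true if the labels are restricted to $\mathbb F_q^*$. It also remains true if the representation is prescribed and the labels range over all invertible matrices.

For regular ensembles, Proposition 10 and Proposition 9, the latter with margin $\delta/3$, determine the symbol size.

**Theorem 12.** Let $2\le d_v<d_c$ and $0<\epsilon\le d_v/d_c-\delta$. Let $p_{\min}$ be the least $p$ for which some representation and label distribution make density evolution succeed on BEC($\epsilon$) for the $(d_v,d_c)$-regular ensemble. Then
$$\frac{\delta^2}{e\,d_c^{2}}\,(1-\epsilon)^{-d_c}<p_{\min}\le d_c^{\,C}\,(1-\epsilon)^{-d_c},$$
where $C$ depends only on $\delta$.

The table compares the limit with the maxima of the two threshold surfaces computed in [1].

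| $\lambda$ | $\rho$ | Best value over $\mathbb F_4^*$ in [1] | Supremum over all fields |
|---|---|---|---|
| $X$ | $X^2$ | 0.5772 | $2/3$ |
| $X^2$ | $X^3$ | 0.6474 | $3/4$ |

For the ensemble $\lambda=0.5X+0.5X^4$, $\rho=X^5$, the best threshold reported in [1] is $0.4507$. Among the graphs with these degrees, consider those in which every check has three neighbors of each degree. They have $\tau(\mathcal H)=10/21\approx0.4762$, so Theorem 5 approaches the Shannon limit on each of them.

Irregularity can also cause a loss that no labels repair. Take $\lambda=X$ and $\rho=\frac12X+\frac12X^{d_c-1}$, for which $M/N=1/2+1/d_c$. About $N/4$ variable nodes have both neighbors among the $N/d_c$ checks of degree $d_c$. Hence the threshold is at most $4/d_c$, for every field and label distribution.

## VI. Conclusions

We showed that over large fields, with suitable labels and binary image, the Tanner graph limits iterative erasure decoding only through Hall's condition. This gives the optimal limiting threshold of every ensemble with bounded degrees at least 2. For regular ensembles at a fixed margin from the Shannon limit, we also found the necessary symbol size up to a factor polynomial in the check degree.

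The constants grow rapidly as the margin shrinks, so the construction does not give practical codes. We have not determined the optimal thresholds over small fields, or the limit for labels in $\mathbb F_q^*$ when the representation is prescribed.
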